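# The Price of Local Parallel Random Walks: A Lower Bound under Bounded Influence and an Additive Upper Bound

Claude

*Autonomous unpublished manuscript*

## Abstract

Kapralov, Lattanzi, Nouri and Tardos generate $B$ independent random walks of length $\ell$ from one vertex of an undirected graph in $O(\log \ell\cdot\log_\lambda B)$ rounds of massively parallel computation (MPC), where $\lambda$ is a multiplicative overhead in total space. We study how far this trade-off can be improved.

For $B\le n$, $\ell\ge\log B$ and $\lambda\ge\log n$, we prove that every algorithm of *bounded influence* needs $\Omega(\log_\lambda B)$ rounds on bounded-degree $n$-vertex graphs. Bounded influence means that each machine is sensitive to the deletion of at most $n^{1-\Omega(1)}$ edges, and that these counts sum to at most $\lambda n$ in each round. The bound uses no conjecture. For $B=n$ it survives $n^{1-\Omega(1)}$ bits of arbitrary advice about the input. For polylogarithmic $\lambda$ it reaches $\Omega(\log n/\log\log n)$, although the walks have only logarithmic length.

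We complement it with an algorithm in the standard MPC model that takes $O(\log\ell+\log_\lambda B)$ rounds on any undirected graph, with a smaller space bound than before.

## 1 Introduction

Monte Carlo methods for personalized PageRank and local clustering consume many independent random walks from a single seed. On a graph spread over many machines, one wants these walks in few rounds and with total space close to the input size.

The standard technique joins pairs of walks of length $2^j$ into walks of length $2^{j+1}$. Bahmani, Chakrabarti and Xin [BCX11] used it to produce dependent walks, and Assadi, Sun and Weinstein [ASW19] treated regular graphs. Łącki, Mitrović, Onak and Sankowski [ŁMOS20] obtained independent walks in $O(\log\ell)$ rounds on any undirected graph, when the starting points follow the stationary distribution.

Kapralov, Lattanzi, Nouri and Tardos [KLNT21] removed that requirement. They repeat the stitching process, multiplying the number of walks from the root by $\lambda$ each time. This gives $B$ rooted walks in $O(\log\ell\cdot\log_\lambda B)$ rounds and $\widetilde O(m\lambda\ell^4+B\lambda\ell)$ total space.

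The factor $\log_\lambda B$ is harmless when $\lambda$ is polynomial in $n$. With near-linear space and $B=n^{\Omega(1)}$, however, it is of order $\log n/\log\log n$. For walks of logarithmic length, this cancels the whole gain from doubling. The 1-vs-2-cycle conjecture accounts for a $\log\ell$ term [ŁMOS20], but we know of no lower bound that accounts for this factor. We therefore ask: *must the number of rounds grow with the number of walks taken from one root?*

We show that it must, for algorithms that are charged for the edges their machines depend on. We also show that the two costs can be added instead of multiplied.

**The MPC model.** Machines with $S$ words of memory communicate in synchronous rounds. An algorithm is *fully scalable* if it works with $S=n^\delta$ for any constant $\delta>0$.

For lower bounds we use the following description.

- There is any finite number of machines, with arbitrary names. Grouping messages by a key, as in MapReduce, is thus built in.
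- Each possible edge has its own input machine, whose inbox in round $0$ says whether the edge is present.
- In round $t\ge1$, each machine sends messages that are an arbitrary function of its previous inbox. Its new inbox is the multiset of messages addressed to it. It keeps state by writing to itself.
- All machines know the parameters, the root and a shared random string $\omega$. They may also know an *advice* string $z(G,\omega)\in\{0,1\}^b$, which is an arbitrary function of the whole input.
- Each machine's output is a function of its last inbox.

In place of space we measure influence.

**Definition 1 (Influence).** With $\omega$ and the advice fixed, let $I_{t,M}(H)$ be the set of edges $e$ of a graph $H$ such that machine $M$ has different round-$t$ inboxes on $H$ and on $H-e$. An algorithm has *local influence* $s$ and *total influence* $\Lambda$ if, for every input $G$, with probability at least $0.99$ over $\omega$,
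$$|I_{t,M}(H)|\le s\qquad\text{and}\qquad\sum_{M'}|I_{t,M'}(H)|\le\Lambda$$
for all $t$, all $M$, and all $H$ obtained from $G$ by deleting at most $b+2$ edges. All these runs use the advice computed for $G$.

For algorithms that store, join and route sets of edges, influence is at most space (Section 4). The definition also permits arbitrary encodings, arithmetic and data-dependent routing.

A *$(B,\ell)$-sampler* has $B$ output machines, each of which outputs one walk. Up to total variation distance $1/10$, the outputs must be pairwise independent random walks of length $\ell$ from the root.

**Our contributions.** Our main result is the following lower bound.

**Theorem 1.** *Fix $\gamma\in(0,1)$. Let $2\le B\le n$, $\ell\ge\log B$ and $\lambda\ge\log n$. Consider a $(B,\ell)$-sampler without advice for graphs of maximum degree $32$. If it has local influence $n^{1-\gamma}$ and total influence $\lambda n$, then it takes $\Omega(\log_\lambda B)$ rounds.*

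Some common operations, such as broadcasting a global count, depend on every edge. Their results can be supplied as advice, and the bound tolerates a large amount of it.

**Theorem 2.** *Theorem 1 remains true for samplers with $b\le B^2/n^{1+\gamma}$ bits of advice, with the degree bound $32$ replaced by a constant depending on $\gamma$.*

For $B=n$ this allows $n^{1-\gamma}$ bits, while $O(n\log n)$ bits would describe the whole graph.

When $\ell=\Theta(\log B)$, a ball-collecting algorithm like the one in [ŁMOS20, Appendix A] matches these bounds inside the same class.

**Proposition 1.** *Fix $D\ge2$ and $\delta>0$. Let $B\le n$, $\lambda\ge D$ and $\ell\lambda\le n^{\delta/2}$. For graphs of maximum degree $D$ there is a $(B,\ell)$-sampler without advice that takes $O(\log\log\lambda+\lceil\ell/\log\lambda\rceil)$ rounds. It has local memory $O(n^\delta)$, local influence $O(B\ell\lambda)$ and total influence $O(\lambda(n+B\ell))$.*

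For example, take $B=n^{0.9}$, $\ell=\lceil\log n\rceil$ and local influence $n^{0.95}$. With total influence $n\log^2n$ the round complexity is $\Theta(\log n/\log\log n)$, with or without $n^{0.75}$ bits of advice. With total influence $n^{1.01}$ it falls exponentially, to $O(\log\log n)$.

**Remark 1 (Scope).** We do not prove a lower bound for unrestricted MPC. In near-linear space, MPC evaluates a threshold circuit with $\widetilde O(n)$ wires at $O(1)$ rounds per layer. Theorem 1 with space in place of influence would therefore rule out such circuits of depth $o(\log n/\log\log n)$ for a polynomial-time function. To our knowledge, wire bounds of this strength stop at depth $O(\log\log n)$ [IPS97]. See [RVW18] for a related barrier. Appendix A bounds the influence of the algorithm of [KLNT21].

Our second contribution replaces the product in [KLNT21] by a sum. It is a result about ordinary MPC space, and we make no claim about its influence.

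**Theorem 3.** *Let $G$ be an undirected graph without isolated vertices, and let $(B_v)_{v\in V}$ be nonnegative integers with sum $B$. Suppose $2\le B,\ell,\lambda\le\mathrm{poly}(n)$. A fully scalable MPC algorithm generates $B_v$ random walks of length $\ell$ from each $v$, all mutually independent, up to total variation error $1/\mathrm{poly}(n)$. It takes $O(\log\ell+\log_\lambda B)$ rounds and $\widetilde O(m\lambda\ell^3+B\ell)$ total space.*

For polylogarithmic $\ell$ and $\lambda=n^{1/\log\log n}$, a choice suggested in [KLNT21], this lowers the round count from $O((\log\log n)^2)$ to $O(\log\log n)$. Section 4 gives applications to personalized PageRank and graph search.

**Additional related works.** The closest lower bound model is the tuple-based MPC model of Beame, Koutris and Suciu [BKS13]. Their bounds for path queries are logarithmic in the length of the path. The conditional bounds of Ghaffari, Kuhn and Uitto [GKU19] for component-stable algorithms are likewise logarithmic in the relevant radius. At $\ell=\log B$, our bound is linear in the length up to a factor $\log\lambda$.

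Layered graphs with branching also underlie streaming lower bounds [GO13, CKP+21]. Studying sensitivity to the edges of a random planted structure goes back to Rossman [Ros08]. Varma and Yoshida [VY21] study the sensitivity of an algorithm's output to edge deletion. Our treatment of advice is in the spirit of presampling [Unr07].

The estimator behind Theorem 3 runs walks until they meet a set of known values. This idea comes from bidirectional estimation [LBGS14, BL15]. We apply it to all vertices at once and at successive scales, using walks that are all prepared in advance.

**Notation.** Graphs have $n$ vertices and $m$ edges, and $d(v)$ is the degree of $v$. A walk from an isolated root stays there. Logarithms are in base $2$. We write $x\in e^{\pm\epsilon}y$ for $e^{-\epsilon}y\le x\le e^\epsilon y$. We assume that $n$ is large in terms of the fixed constants.

## 2 A lower bound for MPC random walks

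### 2.1 Overview of the proof

The hard graph alternates random partial matchings with expanders. We follow a random path from the root, and call its matching edges $e_1,\dots,e_k$.

**Cutting.** If $e_t$ is deleted, the rest of the path starts at an essentially random vertex. By expansion, a machine is then unlikely to be influenced by two of the remaining edges. An induction transfers this fact back to the uncut graph, at the cost of one edge per round. After fewer than $k-1$ rounds, the algorithm therefore cannot single out the end of the path.

**Advice.** Fixing the advice leaves a set of inputs of measure about $2^{-b}$ on which the algorithm succeeds. We show that deleting one edge at least doubles the measure of such a set and barely lowers the success rate. After $b+2$ deletions the measure would exceed one.

### 2.2 The hard instance

Set
$$c=\lceil10\log\lambda\rceil,\quad k=\Big\lfloor\frac{\gamma\log B}{50(c+1)}\Big\rfloor,\quad L=k(c+1),\quad N=\Big\lfloor\frac n{L+2}\Big\rfloor,\quad p=\frac1{100k}.$$
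We may assume $\lambda\le n^{\gamma/10}$ and $k\ge2$, since otherwise $\log_\lambda B=O(1)$ and the bound is trivial. Then
$$k-1=\Omega(\log_\lambda B),\qquad k\le\log n,\qquad N\ge n/\log n,\qquad 32^L\le B^{\gamma/10}.$$

**The layers.** Fix a $16$-regular graph $X$ on $[N]$ whose random walk matrix has all nontrivial eigenvalues at most $1/2$ in absolute value. It exists because a random $16$-regular graph has nontrivial adjacency eigenvalues at most $2\sqrt{15}+o(1)<8$ in absolute value, with high probability [Fri08].

The graph has layers $V_0,\dots,V_L$, each a copy of $[N]$. The $L$ gaps between consecutive layers form $k$ blocks of $c+1$ gaps. The first gap of block $i$ carries a partial matching $\pi_i$. In each of the other $c$ gaps, $u$ is joined to $v$ in the next layer whenever $uv$ is an edge of $X$.

The matchings are independent. Each is a uniform perfect matching whose edges are then deleted independently with probability $p$. Let $\mu$ be the resulting distribution on graphs. All graphs in this section lie in its support.

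**The root.** Fix an integer $a\ge32$ with $a+1\le a^{1+\gamma/20}$. If $b=0$, put $h=0$. If $b\ge1$, let $h$ be the largest integer with $a^h\le B^{1-\gamma/4}$.

The root is the top of a complete $a$-ary tree of height $h$, whose $N_0=a^h$ leaves are fixed vertices of $V_0$. The tree has at most $N$ internal vertices, and we pad with isolated vertices to reach $n$. The maximum degree is at most $32$ if $h=0$, and at most $a+1$ in general. Also $m=\Theta(n)$.

**Probes.** A *probe* starts at a uniformly random leaf $u_1$. At $u_i$, it dies if $u_i$ is unmatched in $\pi_i$. Otherwise it crosses the matching edge $e_i=u_iv_i$ and takes $c$ uniformly random forward steps to $u_{i+1}$. It is *complete* if it reaches $u_{k+1}\in V_L$, its *end*. Its *$t$-tail* is the part from $v_t$ on.

Since $u_i$ is independent of $\pi_i$, a probe in $G\sim\mu$ is complete with probability $(1-p)^k\ge0.99$.

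Let $\mathcal U$ be the set of graphs in which every $\pi_i$ leaves at least $pN/2$ vertices unmatched on each side. This set is closed under deleting matching edges. By a Chernoff bound, $\mu(\mathcal U)=1-o(1)$.

A given partial matching with $f$ unmatched vertices per side has probability $(1-p)^{N-f}p^f f!/N!$. So if $H\in\mathcal U$ and $uv$ can be added to such a matching in $H$, then
$$\mu(H+uv)=\frac{1-p}{pf}\,\mu(H)\le\frac{2}{p^2N}\,\mu(H).\tag{1}$$

### 2.3 Analysis

We prove the bound for an easier task, in which machines output vertices. We call these vertices *marked*.

**Proposition 2.** *Consider a $T$-round algorithm with local influence $n^{1-\gamma}$, total influence $\lambda n$ and $b\le B^2/n^{1+\gamma}$ bits of advice. Suppose that:*

1. *it marks at most $n^{1-\gamma/20}$ vertices in each of the runs in Definition 1;*
2. *for every $G$, each possible end of a complete probe is marked with probability at least $0.89$;*
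3. *if $b\ge1$, each machine marks at most one vertex.*

*Then $T\ge k-1$.*

Assume for contradiction that $T\le k-2$. In the next four lemmas, $\omega$ and the advice string are fixed and are the same in all runs.

Call $H$ *admissible* if $H\in\mathcal U$, both influence bounds hold at $H$, and the run on $H$ marks at most $n^{1-\gamma/20}$ vertices. A probe in $G$ is *caught* if it is complete and its end is marked in the run on $G$. Let $W(G)$ be the probability of this event.

A complete $t$-tail is *exposed in $H$* if one of the following holds:

- its end is marked in the run on $H$;
- $t\le T$, and some set $I_{t,M}(H)$ contains two of the edges $e_{t+1},\dots,e_k$.

**Lemma 1 (One edge per round).** *If a probe is caught in $G$, then for some $t\in[k]$ its $t$-tail is exposed in $G-e_t$.*

*Proof.* Suppose there is no such $t$. For $D\subseteq[k]$, let $x_{t,M}(D)$ be the round-$t$ inbox of $M$ on the graph $G-\{e_i:i\in D\}$. We view an inbox as a vector of multiplicities, and $D$ as a vector of bits.

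We claim that for $0\le t\le T$, each function $x_{t,M}$, restricted to $D\subseteq\{t+1,\dots,k\}$, depends on at most one coordinate. This holds for $t=0$, because a machine starts with at most one edge.

Assume the claim for $t-1$. For $D\subseteq\{t,\dots,k\}$, the messages that any one machine sends to $M$ in round $t$ then depend on at most one coordinate. Summing over senders gives vectors $y_t,\dots,y_k$ with
$$x_{t,M}(D)=x_{t,M}(\emptyset)+\sum_{i\in D}y_i\qquad\text{for all }D\subseteq\{t,\dots,k\}.$$
For $i>t$ we have $y_i=x_{t,M}(\{t,i\})-x_{t,M}(\{t\})$. Hence $y_i\ne0$ exactly when $e_i\in I_{t,M}(G-e_t)$. The $t$-tail is not exposed in $G-e_t$, so this happens for at most one $i>t$. The claim follows.

Now take a machine that marks the end of the probe on $G$. Both $k-1$ and $k$ exceed $T$. By the claim, for some $t\in\{k-1,k\}$ this machine has the same last inbox on $G-e_t$ as on $G$. It therefore marks the end on $G-e_t$ as well, and the $t$-tail is exposed. This is a contradiction. ∎

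Let $\beta_t(H,v)$ be the probability that a tail started at $v_t=v$ in $H$ is complete and exposed in $H$.

**Lemma 2 (Random tails are rarely exposed).** *If $H$ is admissible and $t\in[k]$, then*
$$\frac1N\sum_{v\in[N]}\beta_t(H,v)\le\frac{p^2}{32k}.$$

*Proof.* Start the tail at a uniform vertex. Extend each partial matching to a perfect matching, and let the tail use the added edges instead of dying. The influence sets and marks remain those of $H$. This can only increase the probability in question.

Every $u_i$ with $i>t$ is now uniform. In particular, the end is marked with probability at most $n^{1-\gamma/20}/N$.

Suppose $t\le T$, and fix $t<i<j\le k$. The transition matrix from $u_i$ to $u_j$ is a product of permutation matrices and at least $c$ copies of the walk matrix of $X$. It is doubly stochastic, and has norm at most $2^{-c}$ on vectors with sum zero. Thus for $U,U'\subseteq[N]$,
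$$\Pr[u_i\in U,\ u_j\in U']\le\frac{|U||U'|}{N^2}+2^{-c}\frac{\sqrt{|U||U'|}}N.$$

For $I=I_{t,M}(H)$, let $U$ and $U'$ be the sets of first endpoints of the edges in $I\cap\pi_i$ and $I\cap\pi_j$. Both have size at most $|I|\le n^{1-\gamma}$, so
$$\Pr[e_i,e_j\in I]\le\frac{|I|}N\Big(\frac{n^{1-\gamma}}N+2^{-c}\Big).$$

Sum over machines and over pairs $i,j$, and use $n/N\le\log n$. The probability of exposure is at most
$$k^2\lambda\log n\,\big(n^{-\gamma}\log n+\lambda^{-10}\big)+n^{-\gamma/20}\log n.$$
Since $k\le\log n\le\lambda\le n^{\gamma/10}$, this is $O(\log^{-6}n)$. On the other hand, $p^2/(32k)=\Omega(\log^{-3}n)$. ∎

**Lemma 3 (Change of measure).** *For every family $\mathcal F$ of admissible graphs,*
$$\Pr_{G\sim\mu,\ \mathrm{probe}}\big[\text{the probe is caught, and }G-e_t\in\mathcal F\text{ for all }t\in[k]\big]\le\frac{\mu(\mathcal F)}{16}.$$

*Proof.* By Lemma 1, the event implies that for some $t$ the probe has a complete $t$-tail that is exposed in $H=G-e_t\in\mathcal F$. Fix $t$, and let $\psi_H(u)$ be the probability that a probe in $H$ arrives at $u_t=u$.

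The parts of the probe before and after $e_t$ do not use $\pi_t$. So the probability for this $t$ equals
$$\sum_{H\in\mathcal F}\ \sum_{u,v}\mu(H+uv)\,\psi_H(u)\,\beta_t(H,v),$$
where $u,v$ range over the unmatched vertices on the two sides of $\pi_t$ in $H$. By (1), Lemma 2 and $\sum_u\psi_H(u)\le1$, this is at most
$$\mu(\mathcal F)\cdot\frac2{p^2N}\cdot\frac{Np^2}{32k}=\frac{\mu(\mathcal F)}{16k}.$$
Summing over $t$ proves the lemma. ∎

**Lemma 4 (One deletion does little harm).** *Let $b\ge1$ and $q=b+2$, and let $G$ be admissible. With probability at least $7/8$, every matching edge $e$ used by a probe in $G$ satisfies $W(G-e)\ge W(G)-1/(4q)$.*

*Proof.* The probe starts uniformly on $N_0$ vertices, and its transition matrices have column sums at most one. It therefore visits any given vertex of the layers with probability at most $1/N_0$.

Let $\nu(e)$ count the machines $M$ with $e\in I_{T,M}(G)$. Deleting a matching edge $e$ kills the probes through $e$. By condition 3, it also unmarks at most $\nu(e)$ vertices. All other probes keep their probabilities. Hence
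$$W(G)-W(G-e)\le\frac{1+\nu(e)}{N_0}.$$

There are at most $n$ matching edges, so $\sum_e(1+\nu(e))\le2\lambda n$. At most $8q\lambda n/N_0$ edges therefore violate the inequality in the lemma. The probe uses one of them with probability at most $8q\lambda n/N_0^2$.

Finally, $q\le3B^2/n^{1+\gamma}$ and $N_0^2\ge B^2n^{-\gamma/2}/a^2$. So this probability is at most $24a^2\lambda n^{-\gamma/2}=o(1)$. ∎

**Proof of Proposition 2.** Draw $\omega$ and $G\sim\mu$, and use the correct advice. By condition 2, $\mathbb E\,W(G)\ge0.89\cdot0.99\ge0.88$. Hence $W(G)<1/2$ with probability at most $0.24$. The event in Definition 1 fails with probability at most $0.01$, and $G\notin\mathcal U$ with probability $o(1)$.

We can thus fix $\omega$ so that graphs of total measure at least $1/2$ avoid all three failures. Among them, a set $\mathcal S_0$ of measure at least $2^{-b-1}$ shares one advice string. Fix that string.

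If $b=0$, let $\mathcal F$ consist of the graphs obtained from members of $\mathcal S_0$ by deleting one matching edge. They are admissible. Lemma 3 gives $\frac12\cdot\frac12\le\frac1{16}$, a contradiction.

If $b\ge1$, put $q=b+2$. For $1\le i\le q$, let $\mathcal S_i$ consist of the graphs $H$ that arise from a member of $\mathcal S_0$ by deleting at most $i$ matching edges and that satisfy
$$W(H)\ge\frac12-\frac i{4q}.$$
These graphs are admissible by Definition 1 and condition 1.

Let $G\in\mathcal S_i$ with $0\le i<q$. A probe in $G$ is caught with probability at least $1/4$. By Lemma 4, with probability at least $1/8$ it is caught and has $G-e_t\in\mathcal S_{i+1}$ for every $t$. Lemma 3 now gives
$$\mu(\mathcal S_i)/8\le\mu(\mathcal S_{i+1})/16.$$
Therefore $\mu(\mathcal S_q)\ge2^q\cdot2^{-b-1}=2$, a contradiction. ∎

**Proof of Theorems 1 and 2.** Put $B'=100(a+1)^h32^L$.

If $b=0$, then $B'\le100B^{\gamma/10}$, and $B\ge2^{50}$ because $L\ge1$. If $b\ge1$, then $B\ge\sqrt n$ and $(a+1)^h\le B^{1-\gamma/5}$, so $B'\le100B^{1-\gamma/10}$. In both cases $B'\le\min\{B,n^{1-\gamma/20}\}$ and $h+L\le\log B\le\ell$.

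Let each of the first $B'$ output machines mark the vertex at step $h+L$ of its walk. Conditions 1 and 3 of Proposition 2 then hold.

Let $x$ be a possible end of a complete probe. A random walk from the root is at $x$ after $h+L$ steps with probability at least $(a+1)^{-h}32^{-L}=100/B'$. By Chebyshev's inequality, $B'$ pairwise independent walks all miss $x$ with probability at most $1/100$. Allowing for the sampler's error of $1/10$ gives condition 2.

Hence the sampler takes at least $k-1=\Omega(\log_\lambda B)$ rounds. ∎

## 3 MPC random walks with additive round complexity

### 3.1 Overview of the algorithm

Stitching needs to know, approximately, how many walks will visit each vertex at each step. In [KLNT21], each improvement of this knowledge by a factor $\lambda$ costs a full run of stitching. We obtain each improvement in $O(1)$ rounds, using walks that start from the stationary distribution. Stitching is then run only twice: once for these auxiliary walks and once for the output.

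We may assume $\ell=2^J$. Let $P$ be the walk matrix and $y_t=(B_v)_v\,P^t$, so that $y_t(v)$ is the expected number of walks at $v$ after $t$ steps. For a sufficiently large constant $C$, put
$$\epsilon=\frac1{2J+2},\qquad A=\lceil C\epsilon^{-2}\log n\rceil,\qquad w_t(v)=y_t(v)+A\,d(v).$$
The degree vector is stationary, so $w_tP^s=w_{t+s}$.

Sorting and prefix sums on polynomially many records take $O(1)$ fully scalable rounds and linear space [GSZ11]. They implement lookups, ranks and sums by key. We store a walk as one record per step.

**Stitching.** The next lemma is a version of the procedure in [ŁMOS20, KLNT21]. We include its proof for completeness.

**Lemma 5.** *Given $\hat w_t(v)\in e^{\pm\epsilon}w_t(v)$ for all $v$ and $0\le t<\ell$, the required walks can be generated in $O(\log\ell)$ rounds and $\widetilde O((B+m)\ell)$ space, with total variation error $1/\mathrm{poly}(n)$.*

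*Proof.* At level $j\in\{0,\dots,J\}$, for every $v$ and every multiple $t<\ell$ of $2^j$, we keep a list of
$$n_j(v,t)=\big\lceil e^{(5(J-j)+1)\epsilon}\,\hat w_t(v)\big\rceil$$
independent walks of length $2^j$ from $v$. Since $w_t(v)\ge A\ge1/\epsilon$,
$$e^{5(J-j)\epsilon}w_t(v)\le n_j(v,t)\le e^{(5(J-j)+3)\epsilon}w_t(v).\tag{2}$$

Level $0$ consists of random edges. To build level $j+1$, take the first $n_{j+1}(v,t)$ walks of each list with $2^{j+1}\mid t$. A walk that ends at $u$ is extended by an unused walk from the list $(u,t+2^j)$. Requests are served in a fixed order, by ranking them.

If the supplying lists were unlimited, the results would be independent random walks. Indeed, the assignment depends only on the first halves, and no segment is used twice.

The demand on the list $(u,t+2^j)$ is a sum of independent indicators. By (2), its mean is at most
$$\bar w=e^{(5(J-j)-2)\epsilon}\,w_{t+2^j}(u),$$
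where $\bar w\ge A$, and the supply is at least $e^{2\epsilon}\bar w$. By a Chernoff bound, a shortage has probability at most $e^{-\epsilon^2A}$. A union bound over lists and levels gives the error bound.

At the end, $n_J(v,0)\ge B_v$, and we output the first $B_v$ walks from $v$. The exponential factors in (2) are $O(1)$, so each level occupies $O(\ell(B+Am))$ space. ∎

**Budgeting.** It remains to estimate $w_t$. The density $f(v,t)=y_t(v)/d(v)$ satisfies
$$f(v,t)=\frac1{d(v)}\sum_{u\sim v}f(u,t-1).\tag{3}$$
We maintain a set $\mathcal H$ of pairs $(v,t)$ with $0\le t<\ell$, on which we have estimates $\hat f$. Outside $\mathcal H$, the density is below a threshold that falls by a factor $\lambda$ in each phase. Put
$$K=\lceil\log_\lambda B\rceil,\qquad\theta_i=B/\lambda^i,\qquad\xi=\frac\epsilon{2K},\qquad R=\lceil C\lambda\ell\,\xi^{-2}\log n\rceil.$$

> **Algorithm 1**
>
> 1. Generate $KR\,d(v)$ walks of length $\ell$ from every $v$ by Lemma 5. For these starting counts the weights are exactly $(KR+A)d(v)$. Keep $K$ batches, each with $R$ walks from every vertex.
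> 2. Set $\mathcal H=V\times\{0\}$ and $\hat f(v,0)=B_v/d(v)$.
> 3. For $i=0,\dots,K-1$, do the following in parallel for all $(v,t)\notin\mathcal H$.
>    - Compute $\hat g(v,t)=\frac1{d(v)}\sum_{u\sim v,\ (u,t-1)\in\mathcal H}\hat f(u,t-1)$.
>    - For each walk $X_0=v,X_1,\dots$ in batch $i$, find the least $\sigma$ with $(X_\sigma,t-\sigma)\in\mathcal H$, and compute $Z=\sum_{j<\sigma}\hat g(X_j,t-j)$. Let $\bar Z$ be the average of these $R$ values.
>    - If $\bar Z\ge\theta_{i+1}/2$, add $(v,t)$ to $\mathcal H$ at the end of the phase, with $\hat f(v,t)=\bar Z$.
> 4. Set $\hat f=0$ outside $\mathcal H$. Apply Lemma 5 with $\hat w_t(v)=d(v)(\hat f(v,t)+A)$.

### 3.2 Analysis

**Lemma 6.** *With high probability, the following holds for every $0\le i\le K$. After $i$ phases, $\hat f\in e^{\pm2i\xi}f$ on $\mathcal H$, and $f\le\theta_i$ outside $\mathcal H$.*

*Proof.* The case $i=0$ is immediate. Assume the statement for some $i<K$, and condition on the earlier batches. Define $g$ in the same way as $\hat g$, with $f$ in place of $\hat f$. For $(v,t)\notin\mathcal H$, equation (3) reads
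$$f(v,t)=g(v,t)+\frac1{d(v)}\sum_{u\sim v,\ (u,t-1)\notin\mathcal H}f(u,t-1).$$
All pairs with $t=0$ lie in $\mathcal H$, so $\sigma\le t$. Induction on $t$ gives
$$f(v,t)=\mathbb E\sum_{j<\sigma}g(X_j,t-j).$$
Hence $\mathbb EZ\in e^{\pm2i\xi}f(v,t)$.

Outside $\mathcal H$ we have $g\le f\le\theta_i$. Since $e^{2K\xi}=e^\epsilon<2$, it follows that $0\le Z\le2\ell\theta_i$. By a Chernoff bound,
$$|\bar Z-\mathbb EZ|\le\xi\max\{\mathbb EZ,\ \theta_{i+1}/4\}\tag{4}$$
fails with probability at most $2\exp(-\xi^2R/(24\ell\lambda))$. By the choice of $R$, inequality (4) holds for all pairs with high probability.

If $(v,t)$ is added, then (4) forces $\mathbb EZ\ge\theta_{i+1}/4$. So $\bar Z$ is within a factor $1\pm\xi$ of $\mathbb EZ$, and $\bar Z\in e^{\pm2(i+1)\xi}f(v,t)$.

If $(v,t)$ is not added, then (4) gives $\mathbb EZ\le e^{2\xi}\theta_{i+1}/2$. So $f(v,t)\le e^{2(i+1)\xi}\theta_{i+1}/2\le\theta_{i+1}$. ∎

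**Proof of Theorem 3.** After $K$ phases, $\hat f\in e^{\pm\epsilon}f$ on $\mathcal H$. Outside $\mathcal H$ we have $f\le\theta_K\le1$, so $1\le w_t(v)/\hat w_t(v)\le1+1/A\le e^\epsilon$. Thus Lemma 5 applies in step 4, which uses fresh randomness. Keeping $O(\log n)$ significant bits suffices, since rounding errors fit in the gap between $1\pm\xi$ and $e^{\pm2\xi}$.

Steps 1 and 4 take $O(\log\ell)$ rounds. They use $\widetilde O(m\lambda\ell^2)$ and $\widetilde O((B+m)\ell)$ space, respectively.

A phase of step 3 uses $O(m\ell)$ records to compute $\hat g$. It also uses one record for each pair $(v,t)$, each of its $R$ walks and each position on that walk, which makes $O(nR\ell^2)=\widetilde O(n\lambda\ell^3)$ records. It performs a constant number of lookups and prefix sums on them. Step 3 therefore takes $O(K)$ rounds, and the stated bounds follow. ∎

## 4 From random walks to PageRank and graph search

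**Personalized PageRank.** For a constant $\alpha\in(0,1/2]$, the personalized PageRank vector of the root $r$ is
$$\mathrm{pr}=\alpha\sum_{t\ge0}(1-\alpha)^t\,\mathbf 1_r\Big(\frac{I+P}2\Big)^t.$$
An *$\eta$-approximation* differs from it by at most $\eta$ in each coordinate. Such vectors are the input to the clustering step in [KLNT21].

**Corollary 1.** *Let $1/n\le\eta\le1/2$ and $\log n\le\lambda\le n$.*

1. *On an undirected graph without isolated vertices, an $\eta$-approximation can be computed with high probability in $O(\log\log n+\log_\lambda(1/\eta))$ fully scalable rounds and $\widetilde O(m\lambda+\eta^{-2})$ space.*
2. *Suppose an algorithm without advice has local influence $n^{1-\gamma}$ and total influence $\lambda n$, and always reports at most $n^{1-\gamma}$ nonzero entries. If it returns an $\eta$-approximation with probability $9/10$ on graphs of maximum degree $32$, then it takes $\Omega(\log_\lambda(1/\eta))$ rounds.*

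*Proof.* For part 1, generate $O(\eta^{-2}\log n)$ walks of length $\ell=O(\log n)$ by Theorem 3. For each walk, draw $t$ with probability $\alpha(1-\alpha)^t$, and record its position after $\min\{\ell,\mathrm{Bin}(t,1/2)\}$ steps. Truncation changes the distribution by at most $\eta/2$. By Hoeffding's inequality, the empirical distribution is an $\eta$-approximation with high probability.

For part 2, use the hard instance with $B=\lfloor1/\eta\rfloor$ and $h=0$, and mark the vertices with nonzero entries. In the nontrivial case $k\ge2$ we have $B\ge\lambda\ge\log n$, so $\alpha\ge B^{-1/2}$. Every possible end $x$ of a complete probe then satisfies
$$\mathrm{pr}(x)\ge\alpha\,128^{-L}\ge B^{-1/2-7/50}>\eta.$$
So $x$ is marked whenever the algorithm succeeds, and Proposition 2 applies. ∎

**Graph search with free sorting.** For the following class, modelled on [BKS13], our bound is a statement about space itself.

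In a *record-based* algorithm, each message is a record: an explicitly listed set of input edges, together with a tag. A machine may join records that it holds, taking the union of their edge sets, and may keep, copy, discard, forward or output records. Each such decision, and each new tag, depends only on the records involved, the machine, the round, $\omega$ and the advice. Output records count towards space.

With $n^{1-\Omega(1)}$ machines and records of polylogarithmic size, $n^{1-\Omega(1)}$ bits of advice can specify the splitters for $\log n$ global sorts. Such an algorithm may therefore sort for free.

**Corollary 2.** *Let $\lambda\ge\log n$. Consider a record-based algorithm for graphs of sufficiently large constant degree, with local memory $n^{1-\gamma}$, total space $\lambda n$ and $\lfloor n^{1-\gamma}\rfloor$ bits of advice. Given $\rho\le\log n$, it outputs only paths of length $\rho$ from the root, and with probability $9/10$ it outputs one to every vertex at distance $\rho$. Then for some $\rho$ it takes $\Omega(\log_\lambda n)$ rounds.*

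*Proof.* Fix $\omega$ and the advice for $G$. By induction on rounds, the run on a subgraph $H$ delivers exactly those records of the run on $G$ whose edges all lie in $H$. So $I_{t,M}(H)$ contains only edges that $M$ stores, and influence is at most space.

Use the hard instance with $B=n$ and $\rho=h+L$. In one extra round, forward each output path to a machine named by that path, which marks its last vertex if that vertex lies in $V_L$. A path of length $\rho$ from the root to $V_L$ moves forward at every step. Hence at most $a^h16^L\le n^{1-\gamma/20}$ vertices are marked, and Proposition 2 applies. ∎

## A The influence of two algorithms

**Proof of Proposition 1.** Let $\rho$ be the largest power of two with $D^\rho\le\lambda$. The *ball* of $v$ consists of the $O(\lambda)$ edges with an endpoint at distance less than $\rho$ from $v$.

A machine for each vertex collects its ball by repeatedly doubling the radius, in $O(1+\log\rho)$ rounds. Throughout this stage, its inbox is determined by that ball.

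Output machine $j$ then builds walk $j$ from its own part of $\omega$. It repeatedly fetches the ball of its current position $v$ and advances $\rho$ steps. To limit the load, write $j$ in base $\lceil n^{\delta/2}\rceil$, and merge requests along the tree of machines named $(v,\text{prefix of }j)$. The ball returns along the same tree. Each fetch takes $O(1)$ rounds and $O(n^\delta)$ local memory, and there are $\lceil\ell/\rho\rceil$ fetches.

Let $E_j$ be the union of the balls fetched for walk $j$, so $|E_j|=O(\ell\lambda)$. Deleting an edge outside $E_j$ changes neither this walk nor the balls it fetches. In a given round, deleting $e$ can therefore change only:

- the vertex machines whose balls contain $e$;
- for each $j$ with $e\in E_j$, machine $j$ and the $O(1)$ machines on its old and new request paths.

The total influence is thus $O(\lambda n+\sum_j|E_j|)$, and the local influence is $O(\lambda+\sum_j|E_j|)$. ∎

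**The algorithm of [KLNT21].** Consider that algorithm as its authors present it, with one machine per vertex. Take bounded degree, $\ell=\Theta(\log B)$, $\lambda\ge\log n$, and $B\le n^\kappa$ for a sufficiently small constant $\kappa$.

Level $j$ of stitching communicates over distance at most $2^j$. Within one cycle, an inbox therefore depends only on the edges and budgets within distance $O(\ell)$. Budgets differ from their degree-proportional defaults only within distance $\ell$ of the root. By induction on cycles, an inbox depends only on the edges within distance $O(\ell)$ of its vertex. The local influence is thus $B^{O(1)}$, and the edges within distance $O(\ell)$ of the root contribute $B^{O(1)}$ to the total influence.

Any other edge affects only machines with default budgets, each of which sends $\lambda^{O(1)}$ messages per round. A cycle lasts $O(\log\ell)$ rounds, after which the walks of these machines are discarded. The total influence is therefore at most $n\lambda^{O(\log\ell)}$. By Theorem 1, every sampler with these influence bounds needs $\Omega(\log_\lambda B/\log\ell)$ rounds.
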